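# Well-Posedness of Partial First-In-First-Out Diverge Models in the Continuum Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial first-in-first-out (FIFO) rules let congestion on one exit of a diverging junction hold back part of the traffic bound for the others. Cell models built from such rules are mixed monotone, but this does not tell us whether their predictions settle as the cells are refined. We study a single junction with one incoming link, any number of exits and constant turn ratios. We allow every locally Lipschitz rule that is nondecreasing in demand and supply and lies between the full FIFO and non-FIFO rules. We show that the kinematic wave model has a unique solution for all turn ratios, concave fundamental diagrams and measurable initial densities if and only if the rule is a *threshold rule*: the exits form full FIFO groups, which move together above a demand-dependent flow level and independently below it. For these rules the cell model converges. The usual weighted combinations of FIFO and non-FIFO flow are not of this form. For two exits we also give an exact criterion at given capacities. Our counterexamples use triangular diagrams and, in general, initial densities of unbounded variation.

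## I. Introduction

At a diverging junction, vehicles waiting for a congested exit can stand in the way of vehicles bound elsewhere. A *full FIFO* rule makes all exits advance at the pace of the most congested one [2], a *non-FIFO* rule ignores the obstruction, and a *partial FIFO* rule lies in between. In [3], the two extremes are averaged. Coogan, Arcak and Kurzhanskiy [1] introduce lane-based rules and prove that the resulting dynamics are mixed monotone. Related rules for large simulations are developed in [4].

These rules are used in cell models that discretize the Lighthill–Whitham–Richards kinematic wave equation. The cell length is the modeler's choice, so predictions ought to settle as it shrinks. Two separate theories address this. Order-preserving junctions, such as non-FIFO diverges, contract the $L^1$ distance between densities [5], [6], [7]. Full FIFO diverges preserve the order of cumulative counts and lead to Hamilton–Jacobi equations [8], [9], [10].

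However, a partial FIFO rule generally has neither property. Beyond these two classes, existence is proved for a family of junction conditions in [11], ill-posed examples with variable turning preferences are given in [12], and the Riemann problem for several diverge rules is solved in [13]. These results do not determine which partial FIFO rules have a well-posed limit.

Here, we answer this question for one junction with one incoming link and for all rules satisfying Assumption 1 below. Let $u_0$ be the demand, let $u_l$ be the supply of exit $l$ divided by its turn ratio $\beta_l$, and let $m=\min_i u_i$. Uniqueness holds for all turn ratios, concave diagrams and measurable initial densities exactly when the flow to exit $l$ is

$$\beta_l\min\Big\{\min_{k\in B(l)}u_k,\ \max\{m,\tau(u_0)\}\Big\}.\tag{1}$$

Here $B(l)$ is the block containing $l$ in a partition of the exits, and $\tau$ is a nondecreasing threshold. For these rules the cell model converges. The lane-based rules of [1] *add* a FIFO term to a non-FIFO term, whereas (1) takes a *maximum*. For two exits we also determine the capacities at which any given rule is well-posed for all concave diagrams.

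Our reduction of links to point queues follows the variational theory of [14], [15]; see also [16]. The idea of building two solutions from the positive and negative parts of an expanding path comes from the linear Skorokhod problem [17], [18]. Polyhedral norms are used for uniqueness in that problem in [19].

In Section II, we present the model, and in Section III, we reduce it to point queues. We prove the classification in Section IV and the two-exit criterion in Section V. We apply them to existing rules in Section VI and to a freeway off-ramp in Section VII, and we conclude in Section VIII.

## II. Junction Flow Model

The junction has an incoming link $0$ and exits $1,\dots,n$, where $n\ge2$. The index $i$ ranges over all links, and $j,k,l$ range over exits. Each link is a half-line, and $\xi\ge0$ is the distance from the junction. The turn ratios satisfy $\beta_l>0$ and $\sum_l\beta_l=1$.

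Link $i$ has density $x_i\in[0,\bar x_i]$ and a *fundamental diagram* $Q_i$. This is a nonzero concave Lipschitz function vanishing at $0$ and $\bar x_i$. It is *triangular* if it has two affine pieces. To treat all links alike, we track free space on the exits:

$$\rho_0=x_0,\quad H_0=Q_0,\qquad \rho_l=\frac{\bar x_l-x_l}{\beta_l},\quad H_l(\rho)=\frac{Q_l(\bar x_l-\beta_l\rho)}{\beta_l}.\tag{2}$$

Each $\rho_i\in[0,\bar\rho_i]$ then flows toward the junction with flux $H_i(\rho_i)$. Let $c_i=\max H_i$ be the scaled capacity, let $\rho_i^*$ be the smallest maximizer, and set

$$D_i(\rho)=\max_{[0,\rho]}H_i,\qquad S_i(\rho)=\max_{[\rho,\bar\rho_i]}H_i .$$

Thus $u_0=D_0(\rho_0)$ is the demand and $u_l=D_l(\rho_l)$ is the scaled supply. These functions saturate at capacity as in [2], whereas [1] takes them strictly monotone.

A *rule* sends the flow $\beta_ly_l(u)$ to exit $l$. As in the examples of [1], the turn ratios enter only through this scaling. We write $y_0=\sum_l\beta_ly_l$ and $m(u)=\min_iu_i$.

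**Assumption 1.** Each $y_l:\mathbb R_{\ge0}^{n+1}\to\mathbb R$ is locally Lipschitz, and

- (A1) $y_l$ is nondecreasing in every argument;
- (A2) $m(u)\le y_l(u)\le\min\{u_0,u_l\}$.

Interpretation:

- (A1): More demand, or more room on any exit, never reduces a flow.
- (A2): Each flow lies between its full FIFO value and its non-FIFO value.

Assumption 1 is in force throughout. It gives $m(u)\le y_i(u)\le u_i$ for all $i$, including $i=0$.

The *cell model* divides each link into cells $p=1,2,\dots$ of length $h$:

$$h\dot\rho_{i,p}=\varphi_{i,p}-\varphi_{i,p-1},\qquad \varphi_{i,p}=\min\{D_i(\rho_{i,p+1}),S_i(\rho_{i,p})\}\quad(p\ge1),\tag{3}$$

with $\varphi_{i,0}=y_i(u^h)$ and $u_i^h=D_i(\rho_{i,1})$. With all junction flow counted as FIFO flow, it satisfies the sign conditions for mixed monotonicity in [1]. If $\rho_i^h$ denotes the piecewise constant density, the *counts* are

$$N_i^h(\xi,t)=\int_0^t\varphi_{i,0}+\int_0^\xi\rho_i^h(\cdot,t).$$

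Fix measurable initial densities $\rho_i^{\rm in}$ with values in $[0,\bar\rho_i]$. A *link solution* is a Lipschitz function $N_i$ on $\xi,t\ge0$, with $0\le\partial_\xi N_i\le\bar\rho_i$, that solves

$$\partial_tN_i=H_i(\partial_\xi N_i),\qquad N_i(\xi,0)=\int_0^\xi\rho_i^{\rm in},\tag{4}$$

in the viscosity sense for $\xi,t>0$. This is the usual integrated form of an entropy solution $\rho_i=\partial_\xi N_i$. Its junction flow is $g_i(t)=\partial_tN_i(0,t)$. The link is *queued* at time $t$ if

$$\liminf_{\xi\downarrow0}\frac{N_i(\xi,t)-N_i(0,t)}{\xi}\ge\rho_i^*.\tag{5}$$

For link $0$ this means congestion at the junction, and for an exit it means free flow there.

**Definition 1 (Solution).** A *solution* is a family of link solutions such that, for almost every $t$, there is $u\in[0,c]=\prod_i[0,c_i]$ with $g(t)=y(u)$ and $u_i=c_i$ for every queued link.

The freedom in the remaining coordinates of $u$ accounts for a boundary layer in the first cell. These are the interior states of [13].

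**Definition 2 (Well-posed).** The junction is *well-posed* if every initial density has exactly one solution $N$, and $N^h\to N$ locally uniformly whenever $h\to0$ and the initial cell densities converge to $\rho^{\rm in}$ in $L^1_{\rm loc}$.

By a diagonal argument, the counts of a well-posed junction depend continuously on the initial density.

## III. Point Queue Form of Traffic Flow

We drop the link index when considering one link. We often use the fact that two Lipschitz functions of time have equal derivatives almost everywhere on the set where they agree.

Let $K(\xi,t)=\max_{0\le\rho\le\bar\rho}\{tH(\rho)+\xi\rho\}$. The Lax–Hopf formula [15], [20] states that a link solution satisfies

$$N(\xi,t)=\inf\{N(\xi',t')+K(\xi-\xi',t-t')\}\tag{6}$$

for $\xi,t>0$. The infimum is over boundary points $(\xi',t')$ of the quadrant with $t'<t$. Moreover, a measurable $g$ is the junction flow of a link solution if and only if $0\le g\le c$ and $\int_0^tg\le A(t)$ for all $t$, where

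$$A(t)=\min_{\xi'\ge0}\{N(\xi',0)+K(-\xi',t)\}.\tag{7}$$

If $L$ is the Lipschitz constant of $H$, a minimizer can be taken in $[0,Lt]$.

The *arrival rate* $a=\dot A\in[0,c]$ depends only on the initial density. If $H$ is triangular with initial slope $\omega$, every measurable $a$ with values in $[0,c]$ occurs: take $\rho^{\rm in}(\xi)=a(\xi/\omega)/\omega$. Define

$$q_i(t)=\int_0^t(a_i-g_i),\qquad \hat u_i(t)=\begin{cases}c_i&\text{if }q_i(t)>0,\\ a_i(t)&\text{if }q_i(t)=0.\end{cases}\tag{8}$$

**Lemma 1.** *A measurable $g$ is the junction flow of a solution if and only if $q\ge0$ and, for almost every $t$, there is $u\in[0,c]$ with*

$$g=y(u),\qquad q_i>0\implies u_i=c_i.\tag{9}$$

*In that case $g\le\hat u\le u$ and $m(u)=m(\hat u)$ for almost every $t$.*

*Proof.* Suppose $q(t)>0$ and $\xi<q(t)/\bar\rho$. Then $N(\xi,t)<A(t)$, while every term of (6) with $t'=0$ is at least $A(t)$. So only terms with $\xi'=0$ matter. Each has slope at least $\rho^*$ in $\xi$, and hence

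$$\partial_\xi N(\xi,t)\ge\rho^*\qquad\text{for almost all }\xi<q(t)/\bar\rho.\tag{10}$$

Thus the link is queued, and Definition 1 implies (9).

Conversely, assume (9). At almost every $t$ with $q(t)=0$ we have $g=a$. If $a=c$, then $u\ge g=c$, as required. If $a<c$, let $\xi'\le L(t+\varepsilon)$ minimize (7) at time $t+\varepsilon$, and put $\xi=\xi'\varepsilon/(t+\varepsilon)\le L\varepsilon$. Homogeneity of $K$ gives

$$N(\xi,t)\le A(t+\varepsilon)-K(-\xi,\varepsilon)\le N(0,t)+\rho^*\xi-(c-a)\varepsilon+o(\varepsilon).$$

For small $\varepsilon$ this forces $\xi>0$ and bounds the quotient in (5) by $\rho^*-(c-a)/2L$. So the link is not queued.

Finally, $g_i=a_i$ almost everywhere on $\{q_i=0\}$. Hence $m(u)\le g_i\le\hat u_i\le u_i$ for all $i$. ∎

The junction states $u^h$ of the cell model may oscillate as $h\to0$. We describe them by a Young measure. Along a subsequence, there is for almost every $t$ a random vector $u\in[0,c]$ such that $f(u^h)$ converges weakly-$*$ to $\mathbb Ef(u)$ for every continuous $f$.

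**Lemma 2.** *Let $h\to0$ and let the initial cell densities converge to $\rho^{\rm in}$ in $L^1_{\rm loc}$. Along a subsequence, the counts converge locally uniformly to link solutions. Define $g,q,\hat u$ from this limit, and put $\hat m=m(\hat u)$. For almost every $t$:*

(a) *$g=\mathbb Ey(u)$, and $g\le\hat u\le u$ almost surely.*

(b) *If $q_i=0$ and $\kappa<c_i$, then $\mathbb E[(y_i(u)-g_i)\mathbf 1_{\{u_i>\kappa\}}]\le0$.*

(c) *Almost surely, $m(u)=\hat m$, and $y_i(u)=\hat m$ whenever $\hat u_i=\hat m$. If $\hat u_0=\hat m$, then $g=y(\hat u)$.*

*Proof.* We have $\partial_tN^h(ph,t)=\varphi_p$, so the counts are uniformly Lipschitz. For $p\ge1$ this is a monotone scheme consistent with (4), so its limits are link solutions [21]. Clearly $g=\mathbb Ey(u)$ and $g\le\hat u$.

*Times with $q>0$.* Let $I$ be a compact interval of such times. By (10), the limit density satisfies $\rho\ge\rho^*$ on a strip $\Omega=(0,\varepsilon)\times I$. Both $\varphi_p\le S(\rho_p)$ and $\varphi_{p-1}\le D(\rho_p)$ converge weakly to $H(\rho)$. Hence any Young measure $\nu$ of $\rho^h$ has mean $\rho$ and satisfies

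$$\int S\,d\nu\ge H(\rho),\qquad \int D\,d\nu\ge H(\rho).$$

If $H(\rho)=c$, the second inequality shows that $\nu$ has no mass below $\rho^*$. Otherwise the concave function $S$ has a supporting line of negative slope at $\rho$, and $S(\rho)=H(\rho)$. The first inequality confines $\nu$ to points where $S$ meets this line, and none lies below $\rho^*$. Thus $e_p=(\rho^*-\rho_p)^+$ tends to zero in $L^1(\Omega)$.

Put $\psi_p=c-D(\rho_p)\le Le_p$. Then $h\dot e_p\le\psi_{p+1}-\psi_p$ almost everywhere. Indeed, if $e_p>0$, then $\varphi_p=D(\rho_{p+1})$ and $\varphi_{p-1}\le D(\rho_p)$. If $e_p=0$, then $\psi_p=0$. For smooth $\chi\ge0$ supported in $I$, summation gives

$$\int\chi\psi_1\le\int\chi\psi_{P+1}+\int|\dot\chi|\,h\sum_{p\le P}e_p .$$

Averaging over $P<\varepsilon/h-1$ shows that the left side tends to zero. So $u=c$ almost surely.

*Times with $q=0$.* Let $\sigma_p$, $p\ge2$, have the same initial values as $\rho_p$ and obey (3), except that $\varphi_1$ is replaced by the free outflow $a^h=D(\sigma_2)$. The equations are cooperative both in densities and in counts, and $\varphi_1\le D(\rho_2)$. Comparison therefore gives

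$$D(\rho_2)\ge a^h,\qquad \int_0^t\varphi_1\le\int_0^ta^h.$$

The sequence $a^h$ is precompact in $L^1(0,T)$. To see this, take two free-outflow solutions and sum the discrete entropy inequality [22] with weights $e^{-ph}$. Gronwall's inequality yields

$$\int_0^T|a^h-\tilde a^h|\le M_T\int e^{-\xi}|\sigma(\xi,0)-\tilde\sigma(\xi,0)|\,d\xi,$$

with $M_T$ independent of $h\le1$. Applied to time shifts, this bounds the variation of $a^h$ when the data have bounded variation. The same estimate then handles general data by approximation.

So we may assume $a^h\to a^\infty$ in $L^1_{\rm loc}$. Limits of the free-outflow counts are link solutions, so $\int_0^tg\le\int_0^ta^\infty\le A(t)$. Hence $a^\infty=a=g$ almost everywhere on $\{q=0\}$.

Let $f\ge0$ be continuous with $f(c)=0$, and let $F'=f\circ D$. Whenever $f(u^h)\ne0$ we have $S(\rho_1)=c$. Therefore

$$h\tfrac{d}{dt}F(\rho_1)=f(u^h)(D(\rho_2)-\varphi_0)\ge f(u^h)(a^h-\varphi_0).$$

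The left side tends to zero as a distribution. Using a countable dense set of such $f$, we obtain at almost every time with $q_i=0$

$$\mathbb E[f(u_i)(y_i(u)-a_i)]\ge0\quad\text{for all such }f.\tag{11}$$

Since $y_i\le u_i$, the choice $f(u_i)=(a_i-u_i)^+$ gives $u_i\ge a_i$ almost surely. This completes (a). Letting $f$ tend to the indicator of $[0,\kappa]$ and using $\mathbb Ey_i=a_i$ gives (b).

For (c), if $\hat u_i=\hat m$, then $y_i(u)\ge m(u)\ge\hat m\ge\mathbb Ey_i(u)$, so equality holds almost surely. If this applies to $i=0$, every $y_l\ge\hat m$ must equal $\hat m=y_l(\hat u)$. ∎

By Lemma 1, the limit in Lemma 2 is a solution provided that, for almost every $t$,

$$g=y(u^\circ)\quad\text{for some }u^\circ\text{ with }\hat u\le u^\circ\le c.\tag{12}$$

Thus (12) and uniqueness together imply well-posedness.

## IV. Classification of Well-Posed Rules

**Definition 3 (Threshold rule).** Partition the exits into blocks, let $B(l)$ be the block of $l$, and write $u_B=\min_{k\in B}u_k$. Let $\tau$ be locally Lipschitz and nondecreasing, with $0\le\tau(d)\le d$. The associated *threshold rule* is

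$$y_l(u)=\min\{u_{B(l)},\theta(u)\},\qquad \theta(u)=\max\{m(u),\tau(u_0)\}.\tag{13}$$

All exits advance together while the FIFO rate $m$ exceeds $\tau(u_0)$. Below that level, a block is no longer slowed by the others. This resembles the one-pipe and two-pipe regimes of [23].

**Theorem 1.** *For a rule with $n\ge2$ exits satisfying Assumption 1, the following are equivalent.*

(a) *The junction is well-posed for all turn ratios and all concave fundamental diagrams.*

(b) *For all turn ratios and all triangular diagrams, each measurable initial density has at most one solution.*

(c) *The rule is a threshold rule.*

*If $n=2$, it suffices to assume (b) for one choice of turn ratios.*

That (a) implies (b) is immediate. We prove the other two implications in turn.

### A. Threshold rules are well-posed

*Proof that (c) implies (a).* We first verify (12). By Lemma 2(c), we may assume $\hat u_0>\hat m$. For $\kappa\in[\hat u_0,c_0]$, put $u^\kappa=(\kappa,\hat u_1,\dots,\hat u_n)$, so that $m(u^\kappa)=\hat m$. Since $y_0(\hat u)\le g_0$, there is a largest $\kappa$ with $y_0(u^\kappa)\le g_0$.

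We claim that $u_0\le\kappa$ almost surely. If $\kappa<c_0$, then $q_0=0$, and $y_0(u)>g_0$ on the event $\{u_0>\kappa\}$. This event is null by Lemma 2(b).

Hence $\theta(u)\le\theta(u^\kappa)$ almost surely. Also, $g$ is constant on blocks, so $g_l\le\hat u_{B(l)}$. It follows that $g_l\le y_l(u^\kappa)$ for every $l$. Since $g_0\ge y_0(u^\kappa)$, we have $g=y(u^\kappa)$.

We next prove uniqueness. Take two solutions with the same initial density, and mark the second with primes. Put

$$z=q'-q=\int_0^t(g-g').\tag{14}$$

Then $z_0=\sum_l\beta_lz_l$, and $z$ is constant on blocks. By Lemma 1,

$$g_l=\min\{\hat u_{B(l)},\theta\},\qquad\theta=\max\{m(\hat u),\tau(u_0)\},$$

and likewise for $g'$. If $z_l>0$, then $\hat u'_{B(l)}=c_{B(l)}$. If $z_0>0$, then $u_0'=c_0$.

*Case 1: $m(c)\le\tau(c_0)$.* Here $\theta\le\tau(c_0)$, with equality when $u_0=c_0$. Let

$$V=\max\Big\{\sum_l\beta_lz_l^+,\ \sum_l\beta_lz_l^-\Big\}.$$

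At almost every time, after exchanging the solutions if necessary, we have $z_0\ge0$ and $\theta\le\theta'$. Then $\dot V=\sum_{z_l>0}\beta_l(g_l-g_l')\le0$.

*Case 2: $m(c)>\tau(c_0)$.* Here $\theta,\theta'\le m(c)$. So $z_l>0$ implies $g_l'=\theta'$, and $z_k<0$ implies $g_k=\theta$. Let

$$V=\max\{0,z_1,\dots,z_n\}-\min\{0,z_1,\dots,z_n\}.$$

If both signs occur, with maximum at $l$ and minimum at $k$, then $\dot V=(g_l-\theta)+(g_k'-\theta')\le0$. If $z\ge0$ and $z\ne0$, then $\hat u\le\hat u'$ and $u_0'=c_0$. This gives $g\le g'$ and $\dot V\le0$. The case $z\le0$ is symmetric.

In both cases $V(0)=0$ forces $z\equiv0$. By (6), the solutions coincide. ∎

### B. Amplification of differences

Given $c\ge0$, *edge $i$* is the set of $u\in[0,c]$ that agree with $c$ outside coordinate $i$. The flow losses along this edge form the set

$$W_i=\{y(c)-y(u): u\text{ on edge }i\}.$$

These vectors are nonnegative and lie in $Z=\{z:z_0=\sum_l\beta_lz_l\}$. Their exit components do not depend on $\beta$. The set $W_0$ is totally ordered and contains $y(c)$ and $y(c)-m(c)\mathbf 1$.

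We say that $k$ *blocks* $l$ at $c$ if some $w\in W_k$ has $w_l>0$. For $w\in W_i$ with $w_i>0$, define a projection of $Z$ by

$$P_w^iz=z-(z_i/w_i)\,w.\tag{15}$$

It describes how the difference (14) changes while queue $i$ drains in one solution and is already empty in the other.

**Lemma 3.** *Fix turn ratios and triangular diagrams. Some initial density has two solutions if either*

(a) *some nonzero $w\in W_i$ has $w_i=0$, or*

(b) *some finite product of the projections (15) has spectral radius greater than one.*

*Proof.* In case (b), let the product have an eigenvalue $\lambda$ with $|\lambda|>1$, and choose an eigenvector $\zeta$ with nonzero real part. The product maps $\operatorname{Re}(\lambda^{r-1}\zeta)$ to $\operatorname{Re}(\lambda^r\zeta)$. For integers $r\le0$, join these points by performing its projections in order. Traverse the segment from $z$ to $P_w^iz$ with velocity $-\operatorname{sgn}(z_i)w$. Stage $r$ takes time $O(|\lambda|^r)$, so the stages form a nonzero Lipschitz path of finite duration with $z(0)=0$.

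On such a segment, write $w=y(c)-y(u^w)$ with $u^w$ on edge $i$. Take $(u,u')=(u^w,c)$ if $z_i>0$, and $(u,u')=(c,u^w)$ if $z_i<0$. After the last stage, take $u=u'=c$ and keep $z$ constant. In case (a), simply take $z=-tw$ and $(u,u')=(u^w,c)$.

In both cases $\dot z=y(u)-y(u')$. Define

$$q=z^-,\qquad q'=z^+,\qquad a=y(u)+\dot q=y(u')+\dot q'.$$

In each coordinate, one of $\dot q,\dot q'$ vanishes at almost every time. Thus $a\in[0,c]$, and $a$ is the arrival rate of some initial density. Both $y(u)$ and $y(u')$ satisfy (9), so Lemma 1 gives two solutions. ∎

**Lemma 4.** *Assume statement (b) of Theorem 1. For every $c>0$ and distinct exits, the following hold.*

(i) *If $w\in W_l$ and $w_l=0$, then $w=0$.*

(ii) *We have*

$$w_kv_l\le v_kw_l\qquad\text{for all }v\in W_0,\ w\in W_l.\tag{16}$$

(iii) *If $y_j(c)=m(c)<y_l(c)$, then $l$ does not block $j$.*

(iv) *If $y_j(c)=m(c)<y_k(c)=y_l(c)$ and $k$ blocks $l$, then $y_k=y_l$ on edge $l$.*

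*Statements (ii) and (iii) hold for all $c\ge0$.*

*Proof.* Statement (i) is Lemma 3(a).

If (16) fails, then $v_l>0$, and $w_l>0$ by (i). For $\beta_k$ close to one, or for any $\beta$ if $n=2$,

$$\lambda=\frac{w_0v_l}{v_0w_l}>1.\tag{17}$$

The product $P_v^0P_w^l$ induces a linear map on the pair $(z_0,z_l)$ that sends $(0,1)$ to $(0,\lambda)$. Lemma 3(b) then contradicts uniqueness. This proves (ii), which extends to $c\ge0$ by continuity. Taking $v=y(c)-m(c)\mathbf 1$ gives (iii).

For (iv), suppose $w\in W_l$ has $w_k\ne w_l$. Choose $w'\in W_k$ with $w_l'>0$, and put $v=y(c)-m(c)\mathbf 1$ and $v'=y(c)$. By (i) and (iii),

$$w_l>0,\qquad w_k'>0,\qquad v_j=w_j=w_j'=0.$$

Consider the matrix

$$M_r=P_{v'}^0P_{w'}^k(P_v^0P_w^l)^r$$

acting on $(z_1,\dots,z_n)$. It is defined and continuous in $\beta$ at the boundary point $\beta_j=\beta_l=1/2$, and we first compute there.

The map $P_v^0P_w^l$ preserves $z_j$ and makes $z_l=-z_j$. Each further application adds $z_jb$, where $b=w/w_l-v/v_l$. Hence

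$$\operatorname{tr}M_r=\operatorname{tr}M_1+(r-1)\,(P_{v'}^0P_{w'}^kb)_j .$$

We have $b_j=b_l=0$ and $b_k\ne0$. So $P_{w'}^kb$ has zero $j$-component and nonzero $l$-component, and therefore nonzero $0$-component. Since $v_j'>0$, the coefficient of $r-1$ is nonzero.

For large $r$ we thus have $|\operatorname{tr}M_r|>n$. This persists for nearby positive turn ratios and implies a spectral radius greater than one. Lemma 3(b) again contradicts uniqueness. ∎

### C. Uniqueness forces a threshold

*Proof that (b) implies (c).* We refer to the parts of Lemma 4 as (i)–(iv). Fix $U>0$ and a demand $d\in(0,U]$. Write $(k{:}s,\ l{:}t)$ for the point with $u_0=d$, $u_k=s$, $u_l=t$, and every unlisted supply equal to $U$. In this proof $s$ and $t$ are flow levels. Define

$$\tau_{kl}=y_l(k{:}0),$$

so that $\tau_{ll}=0$.

*Step 1: one congested exit.* By (iii),

$$y_l(k{:}t)>t\ \text{ and }\ y_j(k{:}t)=t\quad\implies\quad y_j(k{:}t,\ l{:}0)=t.\tag{18}$$

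When $j=k$, the second hypothesis follows from the first.

Suppose $r=y_l(k{:}t)>t$. For each $t'\in[t,r)$, we have $y_l(k{:}t')>t'$, so (18) and monotonicity give $\tau_{lk}\ge t'$. Hence $r\le\tau_{lk}$. Taking $t=0$ and exchanging $k$ and $l$ shows that $\tau_{kl}=\tau_{lk}$. With Assumption 1, this yields

$$y_l(k{:}t)=\min\{d,\max\{t,\tau_{kl}\}\}.\tag{19}$$

If $\tau_{kj}\le t<\tau_{kl}$, then (18) gives $\tau_{lj}\ge t$. Therefore

$$\tau_{kl}\le\max\{\tau_{kj},\tau_{jl}\}.\tag{20}$$

*Step 2: there is only one threshold.* Let $\tau=\max_{k,l}\tau_{kl}$, and suppose $0<s<\tau_{kl}<\tau$. By (20), there is an exit $j$ with $\tau_{jk}=\tau_{jl}=\tau$.

By (18), $y_j(j{:}t,\ l{:}0)=t$ for all $t<\tau$. Consequently $y_j(j{:}\tau,\ l{:}s)=\tau=y_j(l{:}s)$, and (i) gives

$$y_k(j{:}\tau,\ l{:}s)=y_k(l{:}s)=\tau_{kl}>s.$$

By continuity, choose $t\in(\tau_{kl},\tau)$ with $y_k(j{:}t,\ l{:}s)>s$.

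At $c=(j{:}t)$ we have $y_j=t=m(c)$ and $y_k=y_l=\tau$. Also, $k$ blocks $l$ there, because $y_l(j{:}t,\ k{:}0)\le\tau_{kl}$. So (iv) gives $y_k(j{:}t,\ l{:}s)=y_l(j{:}t,\ l{:}s)=s$, a contradiction.

Thus every $\tau_{kl}$ equals $0$ or $\tau$, and by (20) the relation $\tau_{kl}=0$ partitions the exits. As functions of $d$, the $\tau_{kl}$ are Lipschitz and nondecreasing. On the interval where $\tau(d)>0$, each ratio $\tau_{kl}/\tau$ is continuous with values in $\{0,1\}$, and hence constant. So one partition serves for all $d$; if $\tau\equiv0$, we take a single block.

Let $y^*$ be the resulting threshold rule. By (19), on $[0,U]^{n+1}$,

$$y_l(u)\le\min_ky_l(k{:}u_k)=y_l^*(u).$$

*Step 3: several congested exits.* We prove $y=y^*$, for all $d\le U$, by induction on the size of $J=\{k:u_k<U\}$. Equation (19) covers $|J|\le1$. Let $|J|\ge2$, fix $l$, and put $B=B(l)$.

Since $y_l^*=\max\{m,\min\{u_B,\tau\}\}$, we need $y_l\ge\min\{u_B,\tau\}$. By monotonicity and continuity, it suffices to prove $y_l(u)\ge t$ when

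$$0<s<t<\tau,\qquad u=t\text{ on }J\cap B,\qquad u=s\text{ on }J\setminus B.$$

If $J\subseteq B$, this is (A2). Otherwise choose $k\in J\setminus B$, and let $c$ be $u$ with $u_k$ raised to $U$. By induction, $y=y^*$ on edge $0$ of $c$, and in particular $y_l(c)\ge t$. We show that $y_l(u)=y_l(c)$.

If $J$ contains another member of $B(k)$, then $y_k(c)=s=y_k(u)$, and (i) applies. We may therefore assume that it does not, so that $y_k(c)=\tau$.

Suppose $J\cap B\ne\emptyset$, so that $y_l(c)=t$. Lower the demand to a value $d'$ with $\tau(d')=t$. Both $y_k$ and $y_l$ then equal $t$, which gives $v\in W_0$ with $v_l=0<v_k$. By (ii), $k$ does not block $l$.

Finally, suppose $J\cap B=\emptyset$, and choose $j\in J\setminus\{k\}$. Then $y_j(c)=s=m(c)$ and $y_k(c)=y_l(c)=\tau$. Assume that $k$ blocks $l$, and let $u'$ be $c$ with coordinate $l$ lowered to zero. By (iv) and (iii),

$$y_k(u')=0,\qquad y_j(u')=s.$$

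Let $c'$ be $u'$ with coordinate $j$ raised to $U$. It has $|J|-1$ supplies below $U$, so $y_k(c')=\tau$ by induction. Apply (ii) at $c'$ to $v=y(c')\in W_0$ and $w=y(c')-y(u')\in W_j$. It gives $\tau v_j\le\tau(v_j-s)$, a contradiction. This completes the induction.

The representation on any larger box gives the same functions $\tau_{kl}(d)$ for $d\le U$. So $y$ is a threshold rule on the whole orthant. When $n=2$, statement (iv) is never used, and (i)–(iii) need only one choice of turn ratios. ∎

## V. Two Exits with Given Capacities

A rule that is not a threshold rule may still be well-posed at a particular junction. For two exits, inequality (16) decides this.

**Theorem 2.** *Let $n=2$, and fix a rule satisfying Assumption 1, turn ratios, and concave diagrams with scaled capacities $c$. Every limit of the cell model in Lemma 2 is a solution. Moreover:*

(a) *If (16) holds at $c$ for both orderings of the exits, the junction is well-posed.*

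(b) *If (16) fails and the diagrams are triangular, some initial density has two solutions. Each is a limit of cell solutions whose initial densities converge to that density in $L^1_{\rm loc}$.*

*Proof.* Throughout, $\{k,l\}=\{1,2\}$. We use two facts about points of $[0,c]$.

(E1) *If $u'$ is on edge $l$ and $y_l(u)\le y_l(u')$, then $y_k(u)\le y_k(u')$.*

Indeed, if $y_k(u)\le y_l(u)$, then $y_k(u)\le\min\{c_0,c_k,u_l'\}\le y_k(u')$. Otherwise (A2) forces $u_l=y_l(u)\le u_l'$, so $u\le u'$.

(E2) *If $u_l=c_l$ and $\Delta=y(c)-y(u)$, there is $v\in W_0$ with $\Delta_l\le v_l$ and $\Delta_k\ge v_k$.*

If $m(u)=u_k$, use the point of edge $0$ with demand $u_k$, where both flows equal $u_k$. Otherwise $y_l(u)=\min\{u_0,c_l\}$, and the point with demand $u_0$ works.

*Limits are solutions.* By Lemma 2(c), we may assume after relabeling that $\hat u_2=\hat m$. Then $y_2(u)=\hat m$ almost surely. Put $u^+=(c_0,c_1,\hat m)$. By Lemma 2(a) and (E1),

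$$y_1(\hat u)\le g_1\le y_1(u^+).$$

On the segment from $\hat u$ to $u^+$ we have $y_2=\hat m$. The intermediate value theorem gives (12).

*Part (a).* Let $\pi_l=\sup\{v_l/v_0:0\ne v\in W_0\}$, so that $0<\pi_l\le1/\beta_l$. Inequality (16) says that $w_l\ge\pi_lw_0$ for all $w\in W_l$.

Take $z$ as in (14). For $z_0\ge0$, define

$$V(z)=\begin{cases}\beta_1\beta_2(\pi_2z_1+\pi_1z_2)&\text{if }z_1,z_2\ge0,\\ \beta_l(\pi_lz_0-z_l)&\text{if }z_l<0,\end{cases}$$

and extend by $V(-z)=V(z)$. This function is continuous, piecewise linear and positive on $Z\setminus\{0\}$. By symmetry it suffices to check $\dot V\le0$ almost everywhere in three situations.

- If $z_1,z_2>0$, then $u'=c$, so $\dot z\le0$.
- If $z_l=0<z_k$, then $g_l=g_l'$ and $u'$ is on edge $l$. By (E1), $\dot z_k\le0$.
- If $z_l<0<z_k$ and $z_0\ge0$, then $u_l=c_l$ and $u_k'=c_k$.

In the last situation, write $\dot z=\Delta'-\Delta$ with $\Delta=y(c)-g$ and $\Delta'=y(c)-g'$. By (E2), there are $v,v'\in W_0$ with

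$$\Delta_l\le v_l,\quad\Delta_k\ge v_k,\quad\Delta_l'\ge v_l',\quad\Delta_k'\le v_k'.$$

If $z_0>0$, then $\Delta'\in W_l$, and

$$\pi_l\Delta_0'-\Delta_l'\le0\le\pi_lv_0-v_l\le\pi_l\Delta_0-\Delta_l,$$

so $\dot V\le0$. If $z_0=0$, then $V=-\beta_lz_l=\beta_kz_k$. Either $v\le v'$, giving $\dot z_l\ge0$, or $v\ge v'$, giving $\dot z_k\le0$. Again $\dot V\le0$. Hence $z\equiv0$.

*Uniqueness for step arrivals.* For part (b), we first show that the solution is unique, regardless of (16), if $a$ is piecewise constant with locally finitely many jumps. Fix $t_0$ and a short interval to its right on which $a$ is constant and positive queues stay positive. Define $\hat u$ from $q(t_0)$ and this value of $a$. On the interval,

$$u\ge\hat u,\qquad\int_{t_0}^tg\le(t-t_0)\hat u.$$

As in Lemma 2(c), $g=y(\hat u)$ if $\hat u_0=\hat m$. Otherwise, say $\hat u_2=\hat m$, so that $g_2=\hat m$. By these bounds and (E1), the mean of $g_1$ is at most

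$$\gamma=\min\{\hat u_1,\ (\hat u_0-\beta_2\hat m)/\beta_1,\ y_1(c_0,c_1,\hat m)\}.$$

But $g_1\ge\gamma$ almost everywhere. It equals the first entry when $q_1=0$, equals the second when $q_0=0$, and is at least the third when both queues are positive. Thus $g_1=\gamma$. Two solutions that agree up to $t_0$ therefore agree beyond it.

*Part (b).* Let $v\in W_0$ and $w\in W_l$ violate (16). Applying (E1) with $u=c$ shows that $w_l>0$, so (17) holds. Divide $(0,\infty)$ into consecutive intervals $\dots,I_r,I_r',I_{r+1},\dots$, $r\in\mathbb Z$, with $|I_r|=\lambda^r$ and $|I_r'|=\lambda^rv_l/w_l$. Set $a_k=c_k$ and define the rest as follows.

| | $a_0$ | $a_l$ | $g$ | $g'$ |
|---|---|---|---|---|
| on $I_r$ | $y_0(c)-v_0$ | $y_l(c)$ | $y(c)$ | $y(c)-v$ |
| on $I_r'$ | $y_0(c)$ | $y_l(c)-w_l$ | $y(c)-w$ | $y(c)$ |

For $g$, we have $q_l\equiv0$. The queue $q_0$ falls from $v_0\lambda^r$ to zero on $I_r$ and rises to $v_0\lambda^{r+1}$ on $I_r'$. For $g'$, we have $q_0'\equiv0$. The queue $q_l'$ rises from zero to $v_l\lambda^r$ on $I_r$ and returns to zero on $I_r'$. Both flows satisfy (9).

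Now shift the time origin to the start of $I_r'$ for $g$, or to the start of $I_r$ for $g'$. Queues $0$ and $l$ are empty there, and queue $k$ plays no role because $a_k=u_k=c_k$. Each shifted flow is therefore the unique solution for its shifted step arrivals, and the cell model converges to it. As $r\to-\infty$, the shifted initial densities converge in $L^1_{\rm loc}$ to the original one, and the counts converge by (6). A diagonal choice of $h$ completes the proof. ∎

## VI. Examples of Rules Satisfying Assumption 1

**Example 1 (Convex combination [3], [1, Ex. 3]).** For $\eta_l\in[0,1]$,

$$y_l=\eta_lm+(1-\eta_l)\min\{u_0,u_l\}.$$

**Example 2 (Shared and exclusive lanes [1, Ex. 4]).** For $\eta_l\in[0,1]$,

$$y_l=\min\{u_l,\ \eta_lm+(1-\eta_l)u_0\}.$$

**Example 3 (Several FIFO sets [1, Ex. 5]).** For sets of exits $\phi\ni l$ and nonnegative weights summing to one,

$$y_l=\min\Big\{u_l,\ \sum_\phi\eta_{l,\phi}\min\{u_0,u_\phi\}+\bar\eta_lu_0\Big\}.$$

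In all three examples, each $y_l$ is concave.

**Proposition 1.** *Let $y$ be a concave rule satisfying Assumption 1.*

(a) *The conditions of Theorem 1 hold if and only if $y_l=\min\{u_0,u_{B(l)}\}$ for some partition of the exits. For Examples 1 and 2, this means that all $\eta_l=0$ or all $\eta_l=1$.*

(b) *If $n=2$ and $c_2\le c_1$, then (16) fails if and only if*

$$y_1(c)>c_2>y_2(c_0,0,c_2).\tag{21}$$

*Proof.* (a) If there are at least two blocks and $0<\tau(d)<d$, then (19) is not concave in $t$ for $k\notin B(l)$. By continuity, a concave threshold rule thus has one block, or $\tau\equiv0$, or $\tau(d)\equiv d$. These are exactly the stated rules. In Examples 1 and 2, $\tau_{kl}=(1-\eta_l)d$ for every $k\ne l$, which gives the last assertion.

(b) We have $y_2(c)=m(c)$. If also $y_1(c)=m(c)$, then $v_1=v_2$ on $W_0$, and (A2) gives $w_k\le w_l$ on $W_l$. So (16) holds and (21) does not.

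Otherwise $y_1(c)>c_2=y_2(c)$. For $w\in W_2$, concavity gives $w_1c_2\le y_1(c)w_2$. Every $v\in W_0$ with $v_2>0$ has the form $y(c)-d\mathbf 1$, so $v_1/v_2\ge y_1(c)/c_2$. Thus (16) holds for $l=2$. Since $W_0$ contains a vector with $v_2=0<v_1$, it holds for $l=1$ exactly when exit $1$ does not block exit $2$. ∎

For Example 1, condition (21) reads $\eta_1<1$, $\eta_2>0$ and $c_2<\min\{c_0,c_1\}$. For Example 2, it reads

$$\eta_1<1,\qquad(1-\eta_2)c_0<c_2<\min\{c_0,c_1\}.\tag{22}$$

**Example 4 (A well-posed lane rule).** For $\eta\in[0,1]$, let

$$y_l=\min\{u_l,\ \max\{m,(1-\eta)u_0\}\}.$$

This rule is non-FIFO at $\eta=0$ and full FIFO at $\eta=1$. It agrees with Example 2, for $\eta_l\equiv\eta$, both in free flow and when an exit is completely jammed. By Theorem 1, it is well-posed for any number of exits and all turn ratios and concave diagrams.

## VII. Analysis of a Freeway Off-Ramp

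We take Example 2 with the turn ratios $(0.8,0.2)$ and FIFO degrees $(0.1,0.9)$ used in [1]. Exit 1 is the mainline and exit 2 is the ramp. We choose triangular diagrams, with capacities of 8000 vehicles per hour upstream and 6400 on the mainline. By Theorem 2 and (22), the junction fails to be well-posed exactly when the ramp capacity lies strictly between 160 and 1600.

Let the ramp capacity be 1200, so that $c=(8000,8000,6000)$. Lowering the demand to 6000 gives $v=(1440,1800,0)$. Closing the mainline gives $w=(7280,7800,5200)$. Hence $\lambda=7/6$, and the construction in Theorem 2 yields the following unscaled flows.

| Share of each cycle | Upstream arrivals $a_0$ | Mainline room $\beta_1a_1$ | First solution (mainline, ramp) | Second solution (mainline, ramp) |
|---|---|---|---|---|
| $13/16$ | 6000 | 6240 | (6240, 1200) | (4800, 1200) |
| $3/16$ | 7440 | 0 | (0, 160) | (6240, 1200) |

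In the first solution, each stop-and-go wave reaches the junction and obstructs the ramp. The resulting queue then discharges into the mainline and uses up the room that would have absorbed the next wave. In the second solution, every wave is absorbed and no queue forms upstream.

Each cycle multiplies the difference between the two solutions by $7/6$. Over complete cycles, the ramp carries 1005 vehicles per hour in the first and 1200 in the second. Both are limits of the same cell model, with initial densities converging to the same profile.

## VIII. Conclusions

Among the diverge rules satisfying Assumption 1, the threshold rules are exactly those with a well-posed continuum limit for all turn ratios and concave diagrams. For two exits, one inequality decides the question at given capacities. Partial FIFO blocking is thus compatible with predictions that settle under refinement, but mixed monotonicity alone does not guarantee this.

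Our results concern one junction and one vehicle class. We have not determined which further rules become well-posed for strictly concave diagrams or for data of bounded variation. We also leave open the criterion at given capacities for three or more exits, and convergence of the cell model on whole networks.
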